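# A critical exponent for mean payoff Richman games on random digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Richman games (stochastic tug-of-war) with mean payoff on a digraph with $n$ nodes, each having a fixed number $d\ge3$ of outgoing arcs with uniformly random heads. For a fair coin, these games are governed by the exponent $\alpha=\log_2d$. If the rewards are nonnegative, independent of the graph, and not dominated by a bounded number of arcs, then with probability close to one the mean payoff is within constant factors of their power mean of order $\alpha$. For i.i.d. nonnegative rewards, it has a finite limit in probability if and only if the moment of order $\alpha$ is finite. For rare rewards we obtain an asymptotic equivalent. Finally, for every $q>\alpha$, with high probability the mean payoff is Lipschitz for the normalized $\ell^q$ norm, with a constant independent of $n$, even when the rewards are chosen after the graph. This fails for $q<\alpha$. Bounds independent of $n$ follow for averaged norms of the bias and of the vanishing discount error.

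*Mathematics Subject Classification:* 91A15; 91A43; 05C80; 31C45.

## 1 Introduction

**The mean payoff problem for Richman games.** Fix $d\ge3$ and $\theta\in[1/2,1)$. Every node $i\in[n]$ has $d$ outgoing arcs $(i,a)$, $a\in[d]$, with heads $h(i,a)$ and rewards $r_{ia}$. At each stage a coin, which favors Max with probability $\theta$, designates the player who moves a token along an arc, and Min pays the reward of that arc to Max. The dynamic programming operator is
$$f^r_i(v)=\theta\max_{a}\big(r_{ia}+v_{h(i,a)}\big)+(1-\theta)\min_{a}\big(r_{ia}+v_{h(i,a)}\big),\tag{1}$$
and the mean payoff is $\eta(r)=\lim_k (f^r)^k(0)/k$.

For $\theta=1/2$, this is the variant of the games of [15, 21] on which Akian, Cochet-Terrasson, Detournay and Gaubert [2] tested their policy iteration algorithm. They used random digraphs of out-degree ten with rewards in $\{0,1\}$. Other values of $\theta$ arise from bidding games [8]. Throughout, the heads are independent and uniform in $[n]$.

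**The average computed by the game.** The experiments of [2] record iteration counts and running times. We ask instead what the value of these games is. A token moving at random earns a weighted arithmetic mean of the rewards. Which mean do two opposed players produce? The answer is expressed by the exponent
$$\alpha=\frac{\log d}{\log(1/\theta)},\qquad\text{so that}\quad d\theta^\alpha=1 .$$

- For nonnegative rewards independent of the graph, with probability close to one, $\eta$ is at most a constant times their power mean of order $\alpha$. It is at least a constant times the same mean, once a bounded number of the largest rewards have been deleted (Theorem 7).
- For i.i.d. rewards with a finite moment of order $\alpha$, the mean payoff has a deterministic limit. No density is assumed, so the instances of [2] are covered. For nonnegative rewards, the moment condition is necessary (Theorem 8).
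- If the power mean comes from rare nonnegative rewards, none of which is dominant, the ratio of $\eta$ to it is asymptotically determined by the distribution of their logarithms modulo $\log(1/\theta)$ (Theorem 9).
- For $q>\alpha$, a typical graph satisfies $|\eta(r)-\eta(r')|\le C\|r-r'\|_q$ for *all* rewards at once, where the norm is normalized. Similar bounds hold for the bias and the discounted value (Theorem 5).

**Earlier results on random games and controlled walks.** Values with random rewards have been studied for one player on the complete graph [19], and for deterministic games on infinite acyclic graphs [7]. Loff and Skomra [16, 17] proved smoothed polynomial bounds for deterministic mean payoff games, and a quasipolynomial algorithm for turn-based stochastic games is given in [20]. These algorithmic results do not describe the value. For tug-of-war on undirected graphs, Antunović, Peres, Sheffield and Somersille [5] bounded the oscillation of the values using the square of the diameter. The role of the bias in the complexity of value iteration is explained in [4].

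The closest results concern controlled random walks. Azar, Broder, Karlin, Linial and Phillips [9] showed that a controller can raise the stationary mass of a set to a power of that mass. Georgakopoulos, Haslegrave, Sauerwald and Sylvester [12] used power means to prove such amplifications. These are lower bounds for a controller without an opponent. We obtain matching bounds in a two player game, at the exact exponent. Our upper bounds apply to the invariant measures of all walks whose arc probabilities are at most $\theta$, whereas [1] treats the uniform walk on the same graph.

**Method and scope.** The main step is to construct an almost super-harmonic vector for every small set of nodes. We first enlarge the set by a closure procedure, in the manner of Łuczak [18], and we use the absence of tangles, as in [10]. The critical exponent is then reached with a discounted maximum, of the kind studied on trees in [3, 6]. Our constants are not explicit. We prove nothing about the uniqueness of the bias, or about the frequency of the strongly degenerate iterations observed in [2].

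Section 2 gathers notation and properties of the graph. Section 3 constructs the super-harmonic vectors. Sections 4 and 5 treat arbitrary rewards and rewards independent of the graph, respectively. Section 6 gives examples.

## 2 Richman games on a random digraph

The *density* of $S\subset[n]$ is $|S|/n$. Norms are normalized:
$$\|v\|_q^q=\frac1n\sum_i|v_i|^q,\qquad \|r\|_q^q=\frac1{nd}\sum_{i,a}|r_{ia}|^q .$$
We write $\operatorname{dist}(i,j)$ for the length of a shortest walk from $i$ to $j$, and "whp" for "with probability tending to one as $n\to\infty$". Constants $c,C>0$ may depend on $d$, $\theta$ and the parameters of a statement, but never on $n$ or on the rewards.

Loops and parallel arcs are allowed. Their absence has probability bounded below, so the results also hold conditionally on it.

### 2.1 A comparison principle

By Kohlberg's theorem [14], there are vectors $\eta,u$ with $f^r(t\eta+u)=(t+1)\eta+u$ for large $t$. Then $\eta=\eta(r)$ and $f^0(\eta)=\eta$. When $\eta$ is constant, we identify it with a number. In that case $f^r(u)=\eta+u$, and any solution $u$ of this equation is called a *bias*. For $0<\beta<1$, the *discounted value* is the solution of $v_\beta=f^r(\beta v_\beta)$.

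For $\varphi\in\mathbb R^n$, set
$$(M\varphi)_i=\max_{a\ne b}\big(\theta\varphi_{h(i,a)}+(1-\theta)\varphi_{h(i,b)}\big).$$
The map $M$ is order preserving, additively homogeneous and sublinear. The function $\theta\max+(1-\theta)\min$ on $\mathbb R^d$ is piecewise linear, with gradients $\theta e_a+(1-\theta)e_b$, $a\neq b$. Hence
$$f^r(v+\varphi)\le f^r(v)+M\varphi,\qquad f^r(v-\varphi)\ge f^r(v)-M\varphi.\tag2$$

**Lemma 1.** *Let $\rho,\Psi\in\mathbb R^n$ and $b\in\mathbb R$ satisfy $\rho+M\Psi\le\Psi+b$.*

1. *If $|r_{ia}-r'_{ia}|\le\rho_i$ for all arcs, then $\|\eta(r)-\eta(r')\|_\infty\le b$.*
2. *If $f^r(w)\le w+\lambda+\rho$ with $\lambda\in\mathbb R$, then $\eta(r)\le\lambda+b$. If $f^r(w)\ge w+\lambda-\rho$, then $\eta(r)\ge\lambda-b$.*

*Proof.* By (2), the three assumptions give respectively
$$f^r(v+\Psi)\le f^{r'}(v)+\Psi+b\quad\text{for all }v,$$
$$f^r(w+\Psi)\le w+\Psi+\lambda+b,\qquad f^r(w-\Psi)\ge w-\Psi+\lambda-b .$$
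It suffices to iterate these inequalities. ∎

### 2.2 Explorations of the graph

Explore the graph breadth first from one or two fixed roots. A walk from a root is *fresh* if each of its arcs discovers a new node. Fresh walks are shortest walks, and their endpoints are distinct. At most $4d^j$ nodes are known when the $j$-th arc of a walk is exposed. Therefore
$$\mathbb E\big[\text{proportion of the walks of length $k$ that are not fresh}\big]\le 8d^k/n.\tag3$$

We also explore backward from a fixed set $T$. Let $B_k=\{i:\operatorname{dist}(i,T)\le k\}$ and $Z_k=|B_k\setminus B_{k-1}|$. Given $B_0,\dots,B_k$, the arcs leaving nodes outside $B_k$ have independent heads, uniform outside $B_{k-1}$. Thus
$$\text{given the past, $Z_{k+1}$ is binomial with mean at most $dZ_k$.}\tag4$$
When $T$ is a single node, this gives $\mathbb EZ_{k+1}^2\le d^2\,\mathbb EZ_k^2+d^{k+1}$, whence
$$(\mathbb E|B_k|^2)^{1/2}\le Cd^k.\tag5$$

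**Lemma 2.** *Let $p>\alpha$ and $0<\delta\le1/2$. There are $x_1,\delta',C>0$, with $x_1$ depending only on $d$, such that the following hold whp.*

- **(G1)** *Every set $S$ of density at most $x_1$ spans at most $3|S|/2$ arcs.*
- **(G2)** *The exploration from any node up to depth $R=\lfloor\frac16\log_dn\rfloor$ yields a tree and at most one extra arc.*
- **(G3)** *Every nonempty set $T$ satisfies $\sum_i\theta^{p\operatorname{dist}(i,T)}\le C|T|\log(en/|T|)$.*
- **(G4)** *In every set with density in $[\delta,1/2]$, more than $\delta'n$ nodes have an arc leaving the set.*

*Proof.* Property (G1) fails with probability at most $\sum_{s\le x_1n}(en/s)^s2^{ds}(s/n)^{3s/2}$, which tends to zero for small $x_1$. For (G2), a given exploration has two extra arcs with probability $O(n^{-4/3})$.

For (G3), put $b=\theta^p<1/d$. Choose $\kappa\in(bd,1)$ and $t>0$ such that $d(e^y-1)\le\kappa y/b$ on $[0,t]$. By (4),
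$$\exp\Big((1-\kappa)t\sum_{j<k}b^jZ_j+tb^kZ_k\Big)$$
is a supermartingale. Hence $\mathbb E\exp((1-\kappa)t\sum_jb^jZ_j)\le e^{t|T|}$. Apply Markov's inequality, and sum over the at most $(en/s)^s$ sets of each size $s$.

For (G4), let $H$ be the entropy function, which satisfies $H(x)\le2x\log(1/x)$ for $x\le1/2$. The expected number of violating sets of density $x$ is at most
$$e^{n(H(x)+H(\delta'))}x^{3(x-\delta')n}\le\exp\big(n[H(\delta')-(x-3\delta')\log(1/x)]\big).$$
For small $\delta'$, this is exponentially small, uniformly in $x\in[\delta,1/2]$. ∎

By (G3), the nodes having an arc into a set of density $x$ form a set of density at most $Cx\log(e/x)$.

## 3 Almost super-harmonic vectors

An *entrance walk* to $T$ is a walk of positive length whose last node, and no other, is in $T$. We first enlarge an arbitrary small set so that it has few entrance walks.

**Lemma 3.** *Let $0<\varepsilon<1$. There are $x_0,C>0$ such that the following holds whp. Let $S$ have density $x\in(0,x_0]$, and put $\ell=\lfloor(1-\varepsilon)\log_d(1/x)\rfloor$. Then there is a set $T\supset S$, with $|T|\le C\ell|S|$, such that every node outside $T$ starts at most one entrance walk of length at most $\ell/4$, and at most $\ell^C$ entrance walks of length at most $\ell$.*

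*Proof.* Let $k=\lceil2/\varepsilon\rceil$ and $s=|S|$. A *fan* is a sequence of entrance walks from a common root, each using an arc not used by the preceding ones. It must consist of two walks of length at most $\ell/4$, or of $k$ walks of length at most $\ell$. Start with $T=S$. As long as a fan exists, add its nodes to $T$.

We claim that whp this procedure stops in fewer than $J=3s$ steps, whatever $S$ is. The first walk of a fan has at least as many distinct arcs as nodes outside $T$. Each later walk brings more new arcs than new nodes: its first new arc leaves an old node, and each new node is left by a new arc. Distinct fans have disjoint arc sets. Thus, if $J$ fans contain $W$ walks in total, their number of arcs exceeds their number of nodes outside $S$ by at least $W-J$.

Fix $S$, the set of $J$ roots, and the words over $[d]$ that describe the walks from each root. Declare $S$ and the roots known, and expose these walks in a fixed order. By the preceding count, at least $W$ exposed arcs must lead to known nodes. There are at most $k\ell J$ exposures and at most $C\ell s$ known nodes. As $W\ge2J$, the probability of this event is at most
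$$\binom{k\ell J}{W}(C\ell x)^W\le(C\ell^2x)^W .$$
There are at most $(e/x)^s$ choices for $S$, and at most $x^{-J}$ for the roots. Summing also over the words, we bound the probability of failure at size $s$ by
$$(e/x)^s\Big(x^{-1}\big[(Cd^{\ell/4}\ell^2x)^2+(Cd^\ell\ell^2x)^k\big]\Big)^{3s}.$$
Since $d^{\ell/4}\le x^{-1/4}$, $d^\ell\le x^{\varepsilon-1}$ and $k\varepsilon\ge2$, the expression raised to the power $3s$ is at most $x^{2/5}$ when $x_0$ is small. The sum of $(ex^{1/5})^s$ over $s\le x_0n$ tends to zero, which proves the claim.

Consider the final set $T$ and a node $i\notin T$. A shortest entrance walk from $i$ is a simple path, so any other entrance walk uses an arc outside it. This gives the first bound.

For the second, all entrance walks from $i$ of length at most $\ell$ lie in the union of fewer than $k$ of them, which has at most $C\ell$ nodes. Cut such a walk into seven pieces of length at most $R$. By (G2), a piece is determined by its endpoints and by the number of times it uses the extra arc. There are therefore at most $\ell^C$ such walks. ∎

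**Proposition 4.** *Let $\alpha<p<q$. Whp, the following hold.*

1. *For every set $S$, of density $x$, there is $\Psi_S\ge0$ such that*
$$1_S+M\Psi_S\le\Psi_S+Cx^{1/q},\qquad\|\Psi_S\|_p\le Cx^{1/q},\qquad\|\Psi_S\|_\infty\le(\log n)^C .$$
2. *For every $\rho\ge0$, there is $\Psi\ge0$ such that*
$$\rho+M\Psi\le\Psi+C\|\rho\|_q,\qquad\|\Psi\|_p\le C\|\rho\|_q .$$

*Proof. Point 1.* Apply Lemma 3 with $\varepsilon=1-\alpha/p$, so that $\theta^\ell\le2x^{1/p}$. If $x=0$ or $x>x_0$, take $\Psi_S=0$. Otherwise let $T$ be as in the lemma. We decrease $x_0$ when needed.

Set $T_0=T$, and let $T_{j+1}$ consist of the nodes of $T_j$ with at least two arcs into $T_j$. By (G1), $|T_{j+1}|\le\frac34|T_j|$. Hence $S':=T_m$ has size at most $|S|/2$ for some $m\le C\log\ell$. With $\gamma=(1-\theta)/2$, define
$$g_i=\begin{cases}1&i\in T_m,\\ 1-\gamma^{j+2}&i\in T_j\setminus T_{j+1},\ j<m,\\ \sum_w\theta^{|w|}&i\notin T,\end{cases}$$
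where the sum is over the entrance walks $w$ from $i$ of length $|w|<\ell$. Outside $T$, we have $g\le\theta+\ell^C\theta^{\ell/4}\le1-\gamma$.

We now bound $Mg$.

- On $T_m$, we have $Mg\le1=g$.
- At a node of $T_j\setminus T_{j+1}$, all arcs but at most one lead to nodes where $g\le1-\gamma^{j+1}$. So $Mg\le1-(1-\theta)\gamma^{j+1}=g-\gamma^{j+2}$.
- For $i\notin T$, we have $(Mg)_i\le\theta\sum_ag_{h(i,a)}\le g_i+\ell^C\theta^\ell$.

Since $\gamma^{-m-1}\le\ell^C$, the vector $\psi=\gamma^{-m-1}g$ satisfies
$$1_S-1_{S'}+M\psi\le\psi+\ell^Cx^{1/p},\qquad0\le\psi_i\le\ell^C\theta^{\operatorname{dist}(i,T)}.$$
By (G3), $\|\psi\|_p\le\ell^Cx^{1/p}$. Moreover $\ell^Cx^{1/p}\le Cx^{1/q}$.

Repeat the construction with $S'$ in place of $S$ until the set is empty, and let $\Psi_S$ be the sum of the vectors obtained. The densities decrease geometrically and $M$ is subadditive, which proves Point 1.

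*Point 2.* Assume $\|\rho\|_q=1$. Then $\rho\le1+\sum_{j\ge0}2^j1_{S_j}$, where $S_j=\{\rho>2^j\}$ has density at most $2^{-jq}$. Apply Point 1 with an exponent $q_1\in(p,q)$, and take $\Psi=\sum_j2^j\Psi_{S_j}$. The result follows because $\sum_j2^{j-jq/q_1}$ converges. ∎

Consider any Markov chain that follows the arcs and gives each of them probability at most $\theta$. Its matrix $P$ satisfies $P\Psi\le M\Psi$. Integrating Point 1 against an invariant probability measure $\pi$ gives $\pi(S)\le C(|S|/n)^{1/q}$, simultaneously for all such chains and all sets.

## 4 Estimates valid for all rewards

**Theorem 5.** *Let $q>\alpha$ and $1\le p<q$. Whp, the following hold simultaneously for all rewards $r,r'$.*

1. *The vector $\eta(r)$ is constant, and $|\eta(r)-\eta(r')|\le C\|r-r'\|_q$.*
2. *Every bias $u$ of $f^r$ satisfies*
$$\min_{c\in\mathbb R}\|u-c\|_p\le C\|r\|_q,\qquad\max u-\min u\le(\log n)^C\|r\|_\infty .$$
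3. *For all $\beta\in[1/2,1)$, $\ \big\|v_\beta-\eta(r)/(1-\beta)\big\|_p\le C\|r\|_q$.*

*Proof.* We may assume $p>\alpha$.

*Point 1.* Since $f^0(\eta)=\eta$, no arc leaves the set where $\eta$ is maximal, or the set where it is minimal. By (G1) and (G4), both sets have density greater than $1/2$, so they meet. (This recovers the known uniqueness of the final class [11, 13].) The inequality follows from Lemma 1 and Proposition 4.

*Point 2.* By homogeneity, assume $\|r\|_q\le1$. Put $\rho_i=|\eta|+\max_a|r_{ia}|$. Then $\|\rho\|_q\le C$ and
$$|u-f^0(u)|\le\rho.\tag6$$
By Proposition 4, there is $\delta\in(0,1/2)$ such that every set $S$ of density at most $\delta$ satisfies $M\Psi_S\le\Psi_S-1/2$ on $S$. Let $c_+$ and $c_-$ be the $\lceil\delta n\rceil$-th largest and smallest entries of $u$.

We first bound $z=(u-c_+)^+$. On $S=\{u>c_+\}$, (2) and (6) give $z\le\rho+Mz$. Take $\Psi$ associated with $\rho$ in Proposition 4, and let $w=\Psi+C_1\Psi_S$. For a large constant $C_1$, we have $\rho+Mw\le w-1$ on $S$. If $z-w$ had a positive maximum $m$, it would be attained at some $i\in S$, and we would get
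$$z_i\le\rho_i+(Mw)_i+m\le w_i-1+m,$$
a contradiction. So $z\le w$ and $\|z\|_p\le C$. If $\|r\|_\infty\le1$, we can take $\Psi=0$, which gives $z\le(\log n)^C$. The vector $(c_--u)^+$ obeys the same bounds.

It remains to prove $c_+-c_-\le C$. Let $\delta'$ be given by (G4). Call $i$ *good* if $\rho_i\le K$ and $u_{h(i,a)}\in[c_--K,c_++K]$ for all $a$. By the preceding bounds and (G3), all but $\delta'n/2$ nodes are good when the constant $K$ is large. Put $b=3/(1-\theta)$. If $i$ is good and $u_i\ge c_+-t$ with $t\ge K$, then (6) gives
$$\min_au_{h(i,a)}\ge c_+-\frac{t+2K}{1-\theta}\ge c_+-bt .$$

The sets $A_j=\{u\ge c_+-b^jK\}$ increase with $j$ and have density at least $\delta$. For some $j\le2/\delta'$, we have $|A_{j+1}\setminus A_j|\le\delta'n/2$. Then at most $\delta'n$ nodes of $A_{j+1}$ have an arc leaving it, and (G4) shows that its density exceeds $1/2$. Thus $u\ge c_+-C$ at more than half of the nodes. In the same way, $u\le c_-+C$ at more than half of the nodes. Hence $c_+-c_-\le2C$.

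*Point 3.* Again assume $\|r\|_q\le1$. Choose $p_1\in(p,q)$ and a bias with $\|u\|_{p_1}\le C$. Proposition 4 gives $\Psi\ge0$ with $|u|+M\Psi\le\Psi+C_2$ and $\|\Psi\|_p\le C$. Set
$$w_\pm=\frac{\beta\eta}{1-\beta}+u\pm\big((1-\beta)\Psi+C_2\big).$$
By (2),
$$\beta f^r(w_+)\le\frac{\beta\eta}{1-\beta}+u+(1-\beta)(M\Psi-u)+\beta C_2\le w_+ ,$$
and similarly $\beta f^r(w_-)\ge w_-$. The fixed point $\beta v_\beta$ of the order preserving contraction $\beta f^r$ therefore lies between $w_-$ and $w_+$. ∎

In particular, on a typical graph, the mean payoff of *every* game with rewards in $[-1,1]$ can be estimated by reading a number of arcs independent of $n$. Take $1-\beta=c\varepsilon$ and a uniformly random node $i$. By Point 3, $(1-\beta)(v_\beta)_i$ is within $\varepsilon$ of $\eta$ with probability at least $2/3$. It is determined up to $\varepsilon$ by the arcs at distance $O(\varepsilon^{-1}\log(1/\varepsilon))$ from $i$.

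## 5 Rewards independent of the graph

### 5.1 Comparison with the power mean

To a deterministic vector $\rho\ge0$ we associate the discounted maximum
$$\varphi_i=\max_j\theta^{\operatorname{dist}(i,j)}\rho_j,\qquad\text{which satisfies}\quad\varphi_i=\max\big(\rho_i,\ \theta\max_a\varphi_{h(i,a)}\big).\tag7$$
Let $y_i$ be the second largest of the $d+1$ numbers $\rho_i,\varphi_{h(i,1)},\dots,\varphi_{h(i,d)}$. Writing $\rho_i+\theta\max_a\varphi_{h(i,a)}$ as a maximum plus a minimum, we get
$$\rho+M\varphi\le\varphi+2y.\tag8$$
The next lemma shows that $y$ has moments beyond the critical exponent.

**Lemma 6.** *If $\|\rho\|_\alpha\le1$ and $t\ge1$, the expected density of $\{y>t\}$ is at most $Ct^{-2\alpha}$.*

*Proof.* Since $\rho\le n^{1/\alpha}$, we may assume $t<n^{1/\alpha}$. The set $U=\{\varphi>t\}$ is a union of backward balls around the nodes $j$ with $\rho_j>t$. Their radii $k_j$ satisfy $d^{k_j}\le(\rho_j/t)^\alpha$. By (5) and Minkowski's inequality, $(\mathbb E|U|^2)^{1/2}\le Cnt^{-\alpha}$.

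Fix $i$. Let $U_i\subset U$ be the analogous set when the arcs leaving $i$ are deleted. Let $B$ be the backward ball around $i$ of radius $\lfloor\log_d(nt^{-\alpha})\rfloor$. The pair $(U_i,B)$ is independent of the heads $h(i,\cdot)$, and $U\subset U_i\cup B$.

If some head $h(i,a)$ lies in $U$, then a head maximizing $\varphi$ lies in $U_i$. Indeed, a walk from this head that uses an arc leaving $i$ yields at most $\theta\max_a\varphi_{h(i,a)}$, so it is not optimal in (7). Consequently
$$\mathbb P(y_i>t)\le1_{\rho_i>t}\,\frac{d\,\mathbb E|U|}{n}+\frac{d^2\,\mathbb E\big[|U|(|U|+|B|)\big]}{n^2}.$$
Average over $i$, and use (5) and $|\{\rho>t\}|\le nt^{-\alpha}$. ∎

Let $r^{[K]}$ be obtained from $r$ by setting its $K$ largest entries to zero. Some such trimming is needed in a lower bound, because a given node has no incoming arc with probability tending to $e^{-d}$.

**Theorem 7.** *For every $\varepsilon>0$, there are $K,c,C,n_0$ such that, for $n\ge n_0$ and deterministic rewards $r,r'$, each of the following holds with probability at least $1-\varepsilon$.*

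1. $|\eta(r)-\eta(r')|\le C\|r-r'\|_\alpha$.
2. *If $r\ge0$, then* $\ c\,\|r^{[K]}\|_\alpha\le\eta(r)\le C\,\|r\|_\alpha$.

*Proof. Point 1.* Take $\rho_i=\max_a|r_{ia}-r'_{ia}|$, normalized by $\|\rho\|_\alpha=1$, and let $q=3\alpha/2$. Lemma 6 gives $\mathbb E\|y\|_q^q\le C$. Let $\Psi$ be associated with $2y$ in Proposition 4. By (8),
$$\rho+M(\varphi+\Psi)\le\varphi+\Psi+C\|y\|_q .$$
We conclude by Lemma 1 and Markov's inequality.

*Point 2.* Only the lower bound remains. Take $\rho_i=\max_ar_{ia}$. Since $\|r^{[dK]}\|_\alpha\le\|\rho^{[K]}\|_\alpha$, it suffices to prove $\eta\ge c$ when $\|\rho^{[K]}\|_\alpha=1$, for a suitable $K$. Put $t=(K+1)^{-1/\alpha}$.

The law of the graph is invariant under relabeling. So the expected density of $\{\varphi\le t\}$ equals $\mathbb P(\varphi_1\le t)$, computed with the entries of $\rho$ placed on the nodes by an independent uniform permutation.

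Let $\delta>0$. The proportion of fresh walks decreases with their length. Hence, by (3), with probability at least $1-\delta$ the forward ball of radius $k$ around node $1$ has at least $c_\delta\min(d^k,n)$ nodes for all $k$. Fix such a graph. The event $\varphi_1\le t$ requires each entry $\rho_j>t$ to avoid a ball of size
$$b_j\ge(c_\delta/d)\min\big((\rho_j/t)^\alpha,n\big).$$
These balls are nested. Placing the entries in decreasing order, we bound the probability of this event by $\prod_j(1-b_j/n)$. Moreover
$$\sum_{j:\,\rho_j>t}\min\Big(\frac{\rho_j^\alpha}{nt^\alpha},1\Big)\ge K .$$
Indeed, either the $K$ largest entries each contribute $1$, or the truncation affects none of the others, which then contribute at least $t^{-\alpha}-1=K$.

Thus the expected density of $\{\varphi\le t\}$ is at most $\delta+e^{-c_\delta K/d}$, which is at most $2\delta$ for large $K$. Let $D$ be the set of nodes with an arc into this set. By (7),
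$$f^r(\theta\varphi)\ge\theta\varphi+\theta(1-\theta)\,t\,(1-1_D).$$
Lemma 1 and Proposition 4 give $\eta\ge\theta(1-\theta)t(1-C\|1_D\|_q)$. For small $\delta$, Markov's inequality and (G3) show that $C\|1_D\|_q\le1/2$ with probability at least $1-\varepsilon/2$. ∎

Placing a unit reward on $K+1$ arcs gives $\eta\ge cn^{-1/\alpha}$, whereas $\|r\|_q\le Cn^{-1/q}$. So the Lipschitz bound of Theorem 5 is false for every $q<\alpha$.

### 5.2 The law of large numbers

**Theorem 8.** *Let the rewards be independent copies of a random variable $X$, independent of the graph.*

1. *If $\mathbb E|X|^\alpha<\infty$, then $\eta$ converges in probability to a number $\Lambda(X)$. For any two such variables, $|\Lambda(X)-\Lambda(X')|\le C\|X-X'\|_{L^\alpha}$.*
2. *If moreover $X\ge0$, then $c\|X\|_{L^\alpha}\le\Lambda(X)\le C\|X\|_{L^\alpha}$.*
3. *If $X\ge0$ and $\mathbb EX^\alpha=\infty$, then $\eta\to\infty$ in probability.*

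*The constants depend only on $d$ and $\theta$.*

*Proof.* Suppose first that $X$ is bounded. Let $V_\beta$ be the discounted value at the root of the infinite $d$-ary tree with i.i.d. rewards distributed as $X$. By (3) for two roots and Chebyshev's inequality, the empirical law of the forward neighborhoods of any fixed depth converges in probability to their law on this tree.

Discounted values are uniformly approximated by continuous functions of the rewards in these neighborhoods. So the average of the entries of $v_\beta$ tends to $\mathbb EV_\beta$. By Point 3 of Theorem 5,
$$|\eta-(1-\beta)\mathbb EV_\beta|\le C(1-\beta)\|X\|_\infty+o(1)\quad\text{whp}.$$
It follows that $(1-\beta)\mathbb EV_\beta$ has a limit $\Lambda(X)$ as $\beta\to1$, and that $\eta\to\Lambda(X)$ in probability.

Apply Theorem 7 conditionally on the rewards, with $\varepsilon=1/2$. The ordinary law of large numbers then gives the inequalities of Points 1 and 2 for bounded variables.

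If $\mathbb E|X|^\alpha<\infty$, the values of $\Lambda$ at the truncations of $X$ therefore form a Cauchy sequence. Point 1 of Theorem 7, now with arbitrary $\varepsilon$, shows that $\eta$ converges in probability to its limit. The inequalities pass to this limit. Point 3 follows from Point 2, applied to the truncations, since $\eta$ is monotone in the rewards. ∎

The first two paragraphs of this proof use only the boundedness of the rewards and the convergence of the empirical law of the neighborhoods. They apply equally to rewards that depend on the graph and have these two properties.

### 5.3 An equivalent for rare rewards

For nonzero rewards $r\ge0$, let $\rho=f^r(0)$ and $\sigma=\|\rho\|_\alpha$. If no node has two nonzero rewards, then $\sigma=\|r\|_\alpha$, because $d\theta^\alpha=1$. Define a probability measure on the circle $\mathbb R/\mathbb Z$ by
$$\nu(r)=\frac1n\sum_{j:\,\rho_j>0}(\rho_j/\sigma)^\alpha\,\delta_{\log_{1/\theta}(\rho_j/\sigma)} .$$

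**Theorem 9.** *There is a positive, weakly continuous function $\Phi$ on the probability measures on $\mathbb R/\mathbb Z$, depending only on $d$ and $\theta$, with the following property. Let $r=r^{(n)}\ge0$ be deterministic nonzero rewards such that*
$$\max_j\frac{(\rho_j/\sigma)^\alpha}{n}\to0,\qquad\frac1n\sum_{j:\,\rho_j\le t\sigma}(\rho_j/\sigma)^\alpha\to0\quad\text{for every }t.\tag9$$
*Then $\eta(r)/\sigma-\Phi(\nu(r))\to0$ in probability.*

*Proof.* Normalize $\sigma=1$, and work along a subsequence on which $\nu(r)$ has a limit $\nu$. We show that $\eta(r)$ has a limit depending only on $\nu$.

By (9) and Theorem 7, we may erase the rewards at the nodes where $\rho_j\le t_n$, for some $t_n\to\infty$. Call the remaining nodes *sources*. As before, we place the nodes' rewards by an independent uniform permutation.

*Reduction to bounded rewards.* Fix $t\ge1$ such that $\log_{1/\theta}t$ is not an atom of $\nu$. For each source $j$, define the integer $k_j$ by
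$$z_j:=\theta^{k_j}\rho_j\in(t,t/\theta].$$
Then $\min_jk_j\to\infty$, and $d^{k_j}=(\rho_j/z_j)^\alpha=o(n)$ uniformly. The measures $n^{-1}\sum_jd^{k_j}\delta_{z_j}$ converge to a measure $m$, determined by $\nu$ and $t$, of mass at most $t^{-\alpha}$. Set
$$\xi_i=\max\{z_j:\operatorname{dist}(i,j)=k_j\},\qquad r'_{ia}=\xi_{h(i,a)},\qquad U=\{\varphi>t\},$$
with $\max\emptyset=0$ and $\varphi$ as in (7).

*The local limit.* Explore to a fixed depth from two roots. Whp this gives two disjoint trees. For a node $i$ of these trees, let $A_{ij}$ be the forward sphere of radius $k_j$ around $i$, or the forward ball of that radius if $i$ is a root.

For fixed $j$, the parts of these sets reached through $i$ by fresh walks are disjoint. By (3), their sizes fall short of the maximal sizes, $d^{k_j}$ or $1+\dots+d^{k_j}$, by $o(d^{k_j})$ in expectation. Since $\sum_jd^{k_j}\le n$, whp no source $j$ lies in the remaining part of some $A_{ij}$.

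Given the graph, $l$ distinct sources fall in prescribed sets of sizes $a_1,\dots,a_l$ with probability between $\prod_s\big((a_s-l)^+/n\big)$ and $\prod_s\big(a_s/(n-l)\big)$. The method of factorial moments then shows that the point processes $\{z_j:j\in A_{ij}\}$ converge to independent Poisson processes. The intensity is $m$ at a node that is not a root, and $\frac d{d-1}m$ at a root.

By Chebyshev's inequality, the empirical law of the neighborhoods, marked by $r'$ and by the value of $1_U$ at the root, therefore converges in probability. In the limit, the rewards $r'$ are independent copies of the maximum $X_t$ of a Poisson process of intensity $m$. The root belongs to $U$ independently of them, with probability at most $2t^{-\alpha}$. By the remark following Theorem 8, $\eta(r')\to\Lambda(X_t)$.

*Comparison of the two games.* Fix $\alpha<p<q<2\alpha$ and $\beta\in[1/2,1)$. Let $v_\beta$ be the discounted value for $r'$. Put
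$$w=\varphi1_U+\beta v_\beta,\qquad e=f^r(w)-\varphi1_U-v_\beta,$$
so that $f^r(w)-w=(1-\beta)v_\beta+e$. Lemma 1, Proposition 4 and Theorem 5 give
$$|\eta(r)-\eta(r')|\le C\|e\|_p+C(1-\beta)t.\tag{10}$$

If $i\notin U$, the rewards at $i$ vanish and $\varphi1_U=\xi$ at its heads, so $e_i=0$. Suppose now that $i\in U$, and let $y'_i=y_i1_{y_i>t}$. Among $\rho_i$ and the values of $\varphi1_U$ at the heads, all but the largest are at most $y'_i$. Since $r_{ia}\le2\rho_i$, it follows from (7) that $|f^r_i(\varphi1_U)-\varphi_i|\le3y'_i$. Hence
$$|e_i|\le3y'_i+2\cdot1_U(i)\,D_i,\qquad D_i=\max_a\Big(\xi_{h(i,a)}+\Big|(v_\beta)_{h(i,a)}-\frac{\Lambda(X_t)}{1-\beta}\Big|\Big).$$

Lemma 6 gives $\mathbb E\|y'\|_p^p\le Ct^{p-2\alpha}$. In the local limit, $D$ is a bounded function of $r'$, and so is independent of $1_U$. Passing to the limit in Point 3 of Theorem 5 bounds its $L^p$ norm by $C\|X_t\|_{L^q}\le Ct^{1-\alpha/q}$. Thus, whp,
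$$\|1_UD\|_p\le Ct^{1-\alpha/p-\alpha/q}+o(1).$$

Both powers of $t$ are negative, and the constants do not depend on $\beta$ or $t$. Take $1-\beta=t^{-2}$ in (10). For every $\varepsilon>0$, we obtain
$$\lim_{t\to\infty}\limsup_n\ \mathbb P\big(|\eta(r)-\Lambda(X_t)|>\varepsilon\big)=0 .$$
So $\Lambda(X_t)$ has a limit $\Phi(\nu)$, and $\eta(r)\to\Phi(\nu)$ in probability.

*Properties of $\Phi$.* Every $\nu$ arises from a sequence satisfying (9): use about $\sqrt n$ sources, with sizes of order $n^{1/(2\alpha)}$. A diagonal argument then shows that $\Phi$ is continuous. It is positive by Theorem 7, since (9) makes the trimming negligible. The theorem follows by compactness of the set of probability measures on the circle. ∎

## 6 Examples

**Rewards in $\{0,1\}$.** The parameters of [2] are $d=10$ and $\theta=1/2$, so $\alpha=3.32\ldots$. With equiprobable rewards, Theorem 8 and the identity $\eta(1-r)=1-\eta(r)$ give $\eta\to1/2$. By Theorem 5 with $q=10/3$, whp an adversary who sees the instance and flips a fraction $\varepsilon$ of the rewards moves the value by at most $C\varepsilon^{3/10}$.

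For general $d$ and $\theta$, let each reward equal $1$ independently with probability $s=s_n$, where $s\to0$ and $ns\to\infty$. Then $\sigma^\alpha\sim s$, and (9) holds in probability. Theorem 9 gives
$$\eta=s^{1/\alpha}\big(\Theta(\log_ds)+o(1)\big)\quad\text{in probability},$$
where $\Theta(x)=\Phi(\delta_{-x})$ is continuous, positive and $1$-periodic. With the parameters of [2], the value is thus of order $s^{0.301\ldots}$, although the average reward is $s$. We do not know whether $\Theta$ is constant.

**Power tails.** Let the rewards be i.i.d. and nonnegative, with $\mathbb P(X>x)\sim x^{-\gamma}$. There are three regimes.

- If $\gamma>\alpha$, then $\eta$ converges in probability to a finite constant, by Theorem 8.
- If $\gamma<\alpha$, then $\|r\|_\alpha$ and $\|r^{[K]}\|_\alpha$ are both of order $n^{1/\gamma-1/\alpha}$ in probability. By Theorem 7, so is $\eta$.
- If $\gamma=\alpha$, then $\eta/(\log n)^{1/\alpha}\to\Phi(\mathrm{Leb})$ in probability, where $\mathrm{Leb}$ is the uniform measure on the circle.

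For the last case, note that $\mathbb P(\rho_j>x)\sim x^{-\alpha}$. The weak law of large numbers with truncation gives $\sigma^\alpha\sim\log n$, as well as (9). In the truncated moment of order $\alpha$, the intervals $[\theta^{-k},\theta^{-k-1}]$ have asymptotically equal weights, and these weights are asymptotically uniform in $\log x$. The same weak law therefore gives $\nu(r)\to\mathrm{Leb}$, and Theorem 9 applies.

For instance, with ten arcs per node and a fair coin, rewards with tail $x^{-3}$ have finite variance, yet the mean payoff tends to infinity as a power of $n$.
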